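# Sharp Lower Bounds on the Number of Recursive Feasibility Constraints for Control Barrier Functions in Adaptive Cruise Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasibility constraint keeps a Control Barrier Function (CBF) constraint compatible with the control bounds. It can be given a feasibility constraint of its own, and so on. We determine how much this recursion gains on resistance-free, continuous-time adaptive cruise control models in which the lead vehicle's motion is known exactly. With linear class $\mathcal K$ functions and a constant lead speed, depth $N$ certifies at best $1+1/N$ times the braking distance. The design of Xiao, Belta and Cassandras has $N=2$. We show that a single smooth pulse in the lead's motion, tending to zero in $C^3$, makes their factor $3/2$ asymptotically optimal among linear designs of every depth. For a family of small, fast periodic perturbations, we find the asymptotic depth that linear designs need to beat $3/2$ by a fixed amount. It is exponential in the frequency for an analytic member of the family, and no depth suffices when a Denjoy–Carleman integral converges. For arbitrary class $\mathcal K$ functions, we consider the worst case over lead accelerations that are analytic in a strip of half-width $R$ and bounded there by a fixed fraction of the braking capacity. Approaching the braking distance then takes depth about $e^{\pi T/(2R)}$, where $T$ is the braking time, and this exponent is sharp as $R/T\to0$.

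## I. INTRODUCTION

Control Barrier Functions (CBFs) turn a safety requirement on the state into a linear inequality on the control, so that a safe control can be computed by a quadratic program (QP) [1]. Exponential CBFs [2] and High Order CBFs (HOCBFs) [3] do the same when the requirement must be differentiated several times before the control appears. If the control is bounded, the QP may have no solution.

Xiao, Belta and Cassandras [4] treat solvability of the QP as a further state constraint, called a *feasibility constraint*, and enforce it by another CBF. The new inequality may again conflict with the control bounds. They note that the construction could be repeated, with no bound on the number of repetitions, and they give conditions under which one added constraint suffices. For adaptive cruise control (ACC), that constraint is a speed limit. They leave necessary conditions and less conservative sufficient conditions as future work.

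Agrawal and Panagou [5] carry out a closely related recursion to an arbitrary depth, using the least favorable control at each level. Feasibility constraints for platoons are developed in [6]. Feasibility domains of given HOCBFs for linear systems are computed in [7], and [8] separates infeasibility caused by the safe set from infeasibility caused by its representation. Backup CBFs [9], [10] avoid repeated differentiation by integrating the dynamics.

The closest negative result that we know is due to Malik [11]. He shows that, for a given HOCBF, high-frequency measurement noise can make the QP infeasible. In our setting there is no noise, and the depth and class $\mathcal K$ functions are chosen with full knowledge of the system. We know of no earlier sharp relation between the depth of either recursion and the size of the set it certifies.

In this paper, we establish such relations for ACC without resistance forces. The *price* of a design is the gap it requires at the highest closing speed, divided by the nominal braking distance. With a constant lead speed and linear class $\mathcal K$ functions, the best price at depth $N$ is $1+1/N$. This suggests that a few more constraints would remove most of the conservatism of [4]. Our three theorems show that this can fail badly.

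1. For linear class $\mathcal K$ functions, a smooth pulse that tends to zero in $C^3$ makes the best price over all depths tend to $3/2$. An HOCBF with a speed limit, as in [4], attains this limit (Thm. 1).
2. For linear class $\mathcal K$ functions and periodic perturbations with regularly decaying Fourier coefficients, we find the depth needed for any fixed price between $1$ and $3/2$, asymptotically as the frequency grows and the amplitude vanishes. Depending on the decay, it is exponential, doubly exponential or infinite, among other possibilities (Thm. 2).
3. For arbitrary class $\mathcal K$ functions, we bound the worst-case price over lead accelerations that are bounded and analytic in a strip. The upper and lower bounds differ by a factor of at most $4e$ in the depth and by $(2R/\pi T)^2$ in the price. The lower bound also covers the recursion of [5] (Thm. 3).

Sec. II defines the recursion, and Sec. III states the problem. The results are proved in Sec. IV and evaluated for the vehicle of [4] in Sec. V. Sec. VI concludes.

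## II. PRELIMINARIES

**Definition 1** (*Class $\mathcal K$ function*). We use this term in the extended sense, for a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

Consider a smooth system
$$\dot{\boldsymbol x}=f(\boldsymbol x)+g(\boldsymbol x)u,\qquad \boldsymbol x\in X,\quad |u|\le1, \tag{1}$$
with safety constraint $b_0(\boldsymbol x)\ge0$. The CBF constraint of a function $b_{k-1}$ is
$$L_fb_{k-1}+L_gb_{k-1}\,u+\alpha_k(b_{k-1})\ge0, \tag{2}$$
where $L_f,L_g$ are Lie derivatives and $\alpha_k$ is of class $\mathcal K$. Some admissible $u$ satisfies (2) if and only if $b_k\ge0$, where
$$b_k:=L_fb_{k-1}+|L_gb_{k-1}|+\alpha_k(b_{k-1}). \tag{3}$$

**Definition 2** (*Chain*). A chain of depth $N$ is a sequence $b_0,\dots,b_N$ given by (3), with $\alpha_k$ and $b_k$ of class $C^{N-k}$. It is *linear* if $\alpha_k(s)=s/\tau_k$ for time constants $\tau_k>0$. Its *certified set* is
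$$C=\{\boldsymbol x\in X:\ b_0(\boldsymbol x)\ge0,\dots,b_N(\boldsymbol x)\ge0\}.$$

When $b_0$ has relative degree two, (2) with $k=2$ is the HOCBF constraint of [3], and $b_2\ge0$ is the feasibility constraint of [4]. A chain of depth $N$ then contains $N-1$ feasibility constraints. The recursion of [5] has a minus sign before the absolute value in (3).

**Definition 3** (*Valid and closed chains*). A chain is *valid* if, from each point of $C$, some admissible control keeps the state in $C$. It is *closed* if $u\equiv-1$ does so and, for some $\alpha_{N+1}$, satisfies (2) on $C$ for $k=1,\dots,N+1$.

Our lower bounds assume only validity, so they do not depend on how the recursion is shown to terminate. The chains that we construct are closed, so their QPs are feasible throughout $C$.

We write $s_+=\max\{s,0\}$, $\|\cdot\|$ for the supremum norm, and $D$ for differentiation of a function of one variable.

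## III. PROBLEM FORMULATION AND APPROACH

We take the ACC model of [4], omit the resistance force, and let the lead vehicle deviate from uniform motion:
$$\dot z=\rho'(\theta)-v,\qquad \dot v=u,\qquad\dot\theta=1. \tag{4}$$
Here $z$ is the gap in excess of the required minimum, and $v$ is the ego speed minus the nominal lead speed. The deviation $\rho$ of the lead's position is known and smooth, and it is bounded along with each of its derivatives. We choose units in which the maximum deceleration and the highest value of $v$ are both $1$. The nominal braking time is then $1$, and the nominal braking distance is $1/2$.

**Constraint 1** (Safety): $b_0=z\ge0$.

**Constraint 2** (Control and speed): $|u|\le1$ and $X=\{v\le1\}$. Full braking, $u=-1$, satisfies any CBF constraint for this speed limit on $X$.

**Objective** (Minimizing the price): The price of a chain is
$$\Gamma=2\sup_\theta\ \inf\{z:(z,1,\theta)\in C\}. \tag{5}$$
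If $C$ is replaced by the set of all states from which safety can be maintained, (5) lies within $4\|\rho\|$ of $1$.

**Problem 1.** Find the infimum $\Gamma_N(\rho)$ of the price over valid linear chains of depth at most $N$, and find $\Gamma_\infty(\rho)=\inf_N\Gamma_N(\rho)$.

Sec. IV-D poses the corresponding problem for arbitrary class $\mathcal K$ functions.

**Approach:** A linear chain applies the operator $\prod_k(1+\tau_kD)$ to the gap along a braking trajectory. This predicts the gap a time $\sum\tau_k$ ahead, with an error governed by $\sum\tau_k^2$. Validity forces the prediction to cover the braking time, and a low price forces it to use many steps. We show that these steps amplify $\rho$ too much unless nearly all of them are very short.

The analytic tools are classical. Products of this form are central to the work of Hirschman and Widder [12]. The logarithmic integral in Sec. IV-C comes from the Denjoy–Carleman theory of quasi-analytic classes [13]. The constant $\pi/2$ in our exponents is the one that governs analytic continuation along a strip, as quantified by Trefethen [14].

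## IV. BOUNDS ON THE NUMBER OF FEASIBILITY CONSTRAINTS

### A. Example: Constant Lead Speed

We first give two lemmas that hold for every $\rho$, and then solve the case $\rho=0$. Let $L=L_f-L_g$ be the derivative under full braking, and let $y=z-\rho(\theta)$. For a linear chain, put
$$S_k=\sum_{j\le k}\tau_j,\quad Q_k=\sum_{j\le k}\tau_j^2,\quad P_k(s)=\prod_{j\le k}(1+\tau_js),\quad \rho_k=P_k(D)\rho.$$
We multiply $b_k$ by $\tau_1\cdots\tau_k$, which does not change $C$.

**Lemma 1.** A linear chain of depth $N$ for (4) satisfies
$$b_k=b_{k-1}+\tau_kLb_{k-1}=y-S_kv+\tfrac12(S_k^2-Q_k)+\rho_k(\theta). \tag{6}$$
Moreover:

(a) Its price is at most $1+Q_N+4\max_{0\le k\le N}\|\rho_k\|$.

(b) If $Lb_N\ge0$ on $X$, it is closed.

(c) If it is valid, full braking keeps $C$ invariant. If in addition there are $\theta$ and $t>0$ with $\rho_k(\theta+t)=\rho_k(\theta)$ for all $k$, then $S_N\ge1-t/2$.

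**Proof:** The last expression in (6) equals $z$ for $k=0$. If it equals $b_k$, then $L_gb_k=-S_k\le0$, so (3) gives $b_{k+1}=b_k+\tau_{k+1}Lb_k$. Since $Lb_k=S_k-v+\rho_k'$, (6) follows by induction.

(a) At $v=1$, the inequality $b_k\ge0$ reads $2z\ge1-(1-S_k)^2+Q_k+2\rho-2\rho_k$.

(b) Under full braking, the state stays in $X$ and $b_N$ does not decrease. The equations $\tau_k\dot b_{k-1}=b_k-b_{k-1}$ then keep $b_{N-1},\dots,b_0$ nonnegative in turn. With $u=-1$, constraint (2) is $b_k\ge0$ for $k\le N$, and it follows from $Lb_N\ge0$ for $k=N+1$.

(c) At every time, full braking gives the largest $y$ and the smallest $v$, hence the largest value of every $b_k$. This proves the first claim. Under full braking from $v=1$,
$$b_k(t)-b_k(0)=(S_k-1)t+\tfrac12t^2+\rho_k(\theta+t)-\rho_k(\theta). \tag{7}$$
Start from the smallest $z$ with $(z,1,\theta)\in C$. Some $b_k$ vanishes there, so (7) is nonnegative for that $k$. Hence $S_N\ge S_k\ge1-t/2$. $\blacksquare$

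We will also use the following consequence of (6):
$$b_k-b_{k-1}=\tau_k(S_{k-1}-v)+\rho_k-\rho_{k-1}. \tag{8}$$

Given $0<s\le S_N$, let $n$ be the first index with $S_n\ge s$. The *truncation at $s$* has time constants $\sigma_j=\tau_j$ for $j<n$ and $\sigma_n=s-S_{n-1}$. Write $\tilde Q=\sum\sigma_j^2$ and $\tilde P(D)=\prod(1+\sigma_jD)$.

**Lemma 2.** On $C$,
$$y-sv+\tfrac12(s^2-\tilde Q)+\tilde P(D)\rho(\theta)\ge0. \tag{9}$$

**Proof:** The left side is $b_{n-1}+\sigma_nLb_{n-1}$. Since $0<\sigma_n\le\tau_n$, it is a convex combination of $b_{n-1}$ and $b_n$. $\blacksquare$

Now let $\rho=0$. By Lem. 1(c), a valid chain of depth $N$ has $S_N\ge1$. Truncation at $1$ and the Cauchy–Schwarz inequality give $\Gamma\ge1+\tilde Q\ge1+1/N$. Conversely, the choice $\tau_k=1/N$ gives $Lb_N=1-v\ge0$. By Lem. 1(a) and (b),
$$\Gamma_N(0)=1+\frac1N. \tag{10}$$
The ACC solution of [4] has $N=2$, gains $p_k=1/\tau_k$, and the speed limit $v\le\tau_1+\tau_2$. Its best price is therefore $3/2$.

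### B. Linear Class $\mathcal K$ Functions and a Single Pulse

In this subsection and the next, $m\ge1$ is a fixed integer and $\Omega$ is a large frequency. The statements in the introduction correspond to $m=2$. Put $\gamma=1/(4m+4)$. We call $\sigma_j$ *short* if $\sigma_j\le\Omega^{-\gamma}$, and we let $s_{\rm sh}$ be the sum of the short time constants of a truncation.

**Lemma 3.** Suppose that the truncation at $s$ satisfies $\prod_j\max\{1,\sigma_j\Omega\}\le c\,\Omega^{m+1/2}$, where $\Omega\ge c^4$. Then $\tilde Q\ge(s-s_{\rm sh})^2/m$.

**Proof:** If $m+1$ time constants were not short, the product would exceed $\Omega^{(m+1)(1-\gamma)}=\Omega^{m+3/4}\ge c\,\Omega^{m+1/2}$. So at most $m$ are not short. Their sum is $s-s_{\rm sh}$, and the Cauchy–Schwarz inequality applies. $\blacksquare$

**Theorem 1.** Let $r\ge0$ be a smooth function supported in $[0,1]$, not identically zero, and let
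$$\rho(\theta)=\Omega^{-m-3/2}\,r(\Omega\theta).$$
As $\Omega\to\infty$, the function $\rho$ and its first $m+1$ derivatives tend to zero uniformly, and
$$\lim_{\Omega\to\infty}\Gamma_\infty(\rho)=\lim_{\Omega\to\infty}\Gamma_m(\rho)=1+\frac1m .$$

**Proof:** *Upper bound.* The derivatives of $\rho$ of order at most $m+1$ are $O(\Omega^{-1/2})$. Take $\tau_1=\dots=\tau_m=(1+\Omega^{-1/4})/m$. For large $\Omega$, we have on $X$
$$Lb_m=S_m-v+\rho_m'\ge\Omega^{-1/4}-O(\Omega^{-1/2})>0.$$
By Lem. 1, the chain is closed and its price is at most $1+1/m+o(1)$.

*Lower bound.* Take a valid linear chain of any depth $N$. All constants below depend only on $m$ and $r$. Every $\rho_k$ vanishes outside $(0,1/\Omega)$, so Lem. 1(c) gives $S_N\ge1$. Truncate at $s=1$, with $n$ the first index such that $S_n\ge1$. At $\theta=0$, (9) gives
$$\Gamma\ge1+\tilde Q. \tag{11}$$

By (8), $b_n$ is the smallest of the $b_k$ at $v=1$, $\theta=0$. Hence $C$ contains a state $(z,1,0)$ with $b_n=0$. Braking from this state and using (7), we get
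$$\rho_n(t)\ge-S_nt\ge-B\quad\text{for }0\le t\le1/\Omega,\qquad B:=\frac{1+\tau_n}{\Omega}.$$
All integrals in the next two displays are over $[0,1/\Omega]$. Integration by parts gives
$$\int\rho_n=\int\rho,\qquad \int\rho_ne^{-\Omega t}\,dt=P_n(\Omega)\int\rho\,e^{-\Omega t}\,dt.$$
Since $\rho\ge0$ and $\rho_n+B\ge0$,
$$\frac{P_n(\Omega)}{e}\int\rho\ \le\ \int(\rho_n+B)e^{-\Omega t}\,dt\ \le\ \int\rho+\frac B\Omega .$$
As $\int\rho=\Omega^{-m-5/2}\int_0^1 r$, this yields $P_n(\Omega)\le c\,(1+\tau_n)\,\Omega^{m+1/2}$ for a constant $c$.

For $\Omega\ge1$, the ratio $(1+\tau\Omega)/(1+\tau)$ is nondecreasing in $\tau$. Since $\sigma_n\le\min\{\tau_n,1\}$, it follows that
$$\prod_j(1+\sigma_j\Omega)\le2c\,\Omega^{m+1/2}. \tag{12}$$
For a short $\sigma_j$, concavity of the logarithm gives
$$\log(1+\sigma_j\Omega)\ge\sigma_j\Omega^\gamma\log(1+\Omega^{1-\gamma})\ge(1-\gamma)\,\sigma_j\Omega^\gamma\log\Omega .$$
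Summing and using (12), we find $s_{\rm sh}=O(\Omega^{-\gamma})$. Lem. 3 and (11) now give $\Gamma\ge1+1/m-O(\Omega^{-\gamma})$, uniformly over all valid linear chains. $\blacksquare$

**Remark 1.** For $m=2$, the chain in the upper bound needs only the two state-dependent constraints used in [4], namely the HOCBF constraint and a speed limit. The HOCBF constraint reads $\tau_1\tau_2(u+1)\le b_2$. On $X$ it implies
$$\dot b_2=Lb_2-S_2(u+1)\ge-\frac{S_2}{\tau_1\tau_2}\,b_2,$$
so it preserves its own feasibility. No number of further linear levels lowers the limiting price $3/2$.

### C. Linear Class $\mathcal K$ Functions and Periodic Perturbations

The preceding proof uses the fact that $\rho$ vanishes on an interval. We now treat a family that includes analytic perturbations.

**Definition 4** (*Regular weight*). A continuous $\omega:(0,\infty)\to(0,\infty)$ is a regular weight if $\omega(x)/x$ is nonincreasing, $\omega(x)/\sqrt x$ is nondecreasing, and $\omega(ax)/\omega(x)\to a$ as $x\to\infty$ for each $a>0$. We put
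$$I(N)=\frac2\pi\int_1^N\frac{\omega(x)}{x^2}\,dx .$$

A regular weight is subadditive and increases strictly from $0$ to $\infty$.

**Theorem 2.** Let $\omega$ be a regular weight, and let
$$\rho(\theta)=\Omega^{-m-1/2}\sum_{l\ge1}e^{-\omega(l)}\cos(l\Omega\theta),$$
so that $\rho$ and its first $m$ derivatives tend to zero uniformly as $\Omega\to\infty$.

(i) As $\Omega\to\infty$, uniformly in $N\ge1$,
$$\Gamma_N(\rho)\ge1+\frac1m\Big(1-\frac{I(N)}\Omega\Big)_+^2-o(1).$$

(ii) If $N=N(\Omega)$ satisfies $I(N)/\Omega\to\kappa\in(0,\infty]$, then
$$\Gamma_N(\rho)\to1+\frac{(1-\kappa)_+^2}{m}.$$

**Proof:** (i) Take a valid linear chain of depth at most $N$. We may assume that its price satisfies $\Gamma\le2$, and that $\Omega$ is large. Lem. 1(c) with $t=2\pi/\Omega$ allows us to truncate at $s=1-\pi/\Omega$.

Put $y^*=\Gamma/2+\|\rho\|\le2$. Every state with $y=y^*$ and $v=1$ lies in $C$. By (9), the periodic function
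$$\theta\mapsto y^*-s+\tfrac12(s^2-\tilde Q)+\tilde P(D)\rho(\theta)$$
is nonnegative. Its mean is therefore nonnegative, which gives
$$\Gamma\ge1+\tilde Q-o(1). \tag{13}$$
The mean is also at most $2$. The complex Fourier coefficients of a nonnegative function are bounded in modulus by its mean, so
$$|\tilde P(il\Omega)|\le4e^{\omega(l)}\,\Omega^{m+1/2},\qquad l=1,2,\dots \tag{14}$$
The case $l=1$ shows that Lem. 3 applies. It remains to bound $s_{\rm sh}$.

For the short time constants, put $a_j=\sigma_j\Omega\le\Omega^{1-\gamma}$, and define
$$F(x)=\tfrac12\sum_{j\ \rm short}\log(1+a_j^2x^2),\qquad \Lambda=\omega(1)+\log(4\Omega^{m+1/2}).$$
The function $F$ is nondecreasing, and $F(x)\le\log|\tilde P(ix\Omega)|$. Thus (14) and subadditivity give
$$F(1)\le\Lambda,\qquad F(x)\le\omega(x)+\Lambda\quad(x\ge1). \tag{15}$$
The identity $\int_0^\infty x^{-2}\log(1+a^2x^2)\,dx=\pi a$ yields
$$\frac\pi2\,\Omega\,s_{\rm sh}=\int_0^\infty\frac{F(x)}{x^2}\,dx. \tag{16}$$
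We split the integral at $1$ and at $N$.

On $(0,1)$, the $j$th term contributes at most $\min\{a_j^2/2,\ \pi a_j/2\}$. We have $\log(1+a^2)\ge a^2\log2$ for $a\le1$, and $\log(1+a^2)\ge\log2$ for $a>1$. In either case the contribution is at most $(\pi\Omega^{1-\gamma}/\log2)\cdot\frac12\log(1+a_j^2)$. By (15), the total is at most $\pi\Omega^{1-\gamma}\Lambda/\log2$.

On $(1,N)$, (15) bounds the integral by $\frac\pi2I(N)+\Lambda$.

On $(N,\infty)$, we use that $F$ has at most $N$ terms, so that $F(x)\le F(N)+N\log(x/N)$. The integral is at most $F(N)/N+1\le\omega(1)+\Lambda+1$.

Substituting these bounds into (16), we obtain
$$s_{\rm sh}\le I(N)/\Omega+O(\Omega^{-\gamma}\log\Omega),$$
uniformly in $N$ and in the chain. Lem. 3 and (13) now prove (i).

(ii) By (i), only the upper bound is needed. Fix $\xi>0$ so small that $\xi<\kappa':=(1-2\xi)\min\{\kappa,1\}$. Constants below may depend on $\xi$. Put $c=2(1-\xi)/\pi$, define $t_j$ by $c\,\omega(t_j)=j$, and choose
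$$\tau_1=\dots=\tau_m=\frac{1+\xi-\kappa'}m,\qquad \tau_{m+j}=\frac1{\Omega t_j}\quad(j\ge1).$$
For an integer $K$, let $\nu_K(t)=\#\{j\le K:t_j\le t\}$. Then $\nu_K(t)\le c\,\omega(t)$ for all $t$, and $\nu_K(t)\ge c\,\omega(t)-1$ for $t\le t_K$.

*The depth is at most $N$.* Let $K=N-m$, which tends to infinity. Eventually $t_K\ge1$, and then $t_K\ge K/(c\,\omega(1))$. Hence $N/t_K$ is bounded above, and
$$\sum_{j\le K}\frac1{t_j}=\int_0^\infty\frac{\nu_K(t)}{t^2}\,dt\ge(1-\xi)I(t_K)-1\ge(1-\xi)I(N)-O(1).$$
For large $\Omega$ this exceeds $\kappa'\Omega$. So the first index $M$ with $S_M\ge1+\xi$ satisfies $M\le N$.

*The perturbation stays small.* For every $K$ and every $x>0$,
$$\tfrac12\sum_{j\le K}\log\Big(1+\frac{x^2}{t_j^2}\Big)=\int_0^\infty\frac{\nu_K(t)\,x^2\,dt}{t(t^2+x^2)}\le c\,\omega(x)\int_0^\infty\frac{\omega(ax)}{\omega(x)}\,\frac{da}{a(1+a^2)} .$$
By Def. 4, $\omega(ax)/\omega(x)\le\max\{a,\sqrt a\}$. Dominated convergence shows that the last integral tends to $\pi/2$ as $x\to\infty$. So, for $x\ge1$, the left side is at most $(1-\xi/2)\omega(x)+c_1$, with $c_1$ independent of $K$ and $\Omega$. Since $\tau_1,\dots,\tau_m\le1$, we get, uniformly in $k$,
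$$\|\rho_k\|\le\Omega^{-m-1/2}\sum_{l\ge1}(1+l\Omega)^m\,e^{c_1-\xi\omega(l)/2}=O(\Omega^{-1/2}). \tag{17}$$

*The chain $b_0,\dots,b_{M-1}$ is closed.* Let $n$ be the first index with $S_n\ge1$. We have $S_m<1$, and all later time constants are $O(1/\Omega)$. Hence $m<n<M$ for large $\Omega$. By (8) and (17), on $X$,
$$b_M-b_n\ge\sum_{k=n+1}^M\tau_k(S_{k-1}-1)-o(1)=\frac{\xi^2}2-o(1)>0,$$
because the sum is a Riemann sum that converges to $\int_1^{1+\xi}(S-1)\,dS$. Thus $b_M\ge0$ on $C$. Under full braking,
$$\tau_{k+1}\dot b_k=b_{k+1}-b_k\quad(k<M-1),\qquad \tau_M\dot b_{M-1}\ge b_n-b_{M-1}.$$
This is a linear system with nonnegative off-diagonal coefficients and a nonnegative forcing term. It therefore preserves nonnegativity of $b_0,\dots,b_{M-1}$.

Finally, Lem. 1(a) and (17) bound the price by $1+(1+\xi-\kappa')^2/m+o(1)$. Letting $\xi\to0$ proves (ii). $\blacksquare$

**Remark 2.** Fix $\kappa\in(0,1)$, and let $N^*$ be the least $N$ with $\Gamma_N(\rho)\le1+(1-\kappa)^2/m$. If $I(\infty)<\infty$, part (i) shows that no such $N$ exists for large $\Omega$. If $I(\infty)=\infty$, then $I(N^*)/\Omega\to\kappa$, by (i) and by (ii) applied with slightly larger values of $\kappa$. The dividing condition is the Denjoy–Carleman condition $\int^\infty\omega(x)x^{-2}dx=\infty$. For example:

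| Weight $\omega(x)$ | Least depth as $\Omega\to\infty$ |
|---|---|
| $x$ | $\log N^*\sim\pi\kappa\Omega/2$ |
| $x/\log(e^2+x)$ | $\log\log N^*\sim\pi\kappa\Omega/2$ |
| $x/\log^2(e^4+x)$ | no depth suffices |

In the first row, $\rho$ is analytic and is a rational function of $\cos\Omega\theta$.

**Remark 3.** Thms. 1 and 2 concern the exact recursion (3) with linear functions. They do not restrict nonlinear class $\mathcal K$ functions, or designs that replace terms by worst-case bounds. When $\|\rho'\|$ and $\|\rho''\|$ are small, the square-root function (20) below has price close to $1$ already at depth one. The next lower bound applies to both of these remedies, and it uses a lead maneuver that is not small.

### D. Arbitrary Class $\mathcal K$ Functions

Let $v$ now be the actual closing speed, and let the lead acceleration be $q\,w(\theta)$:
$$\dot z=-v,\qquad\dot v=u-q\,w(\theta),\qquad\dot\theta=1,\qquad\dot q=0. \tag{18}$$
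The amplitude $q\in[0,1]$ is a known state, and no speed limit is imposed. Fix $0<A<1$ and $R>0$. Let $\mathcal W$ be the set of functions $w$ that are real on $\mathbb R$, holomorphic in $|\operatorname{Im}\theta|<R$, and bounded there by $A$ in modulus.

We measure the price at $q=0$, where the lead speed is constant and the braking distance is exactly $1/2$:
$$\Gamma^0=2\inf\{z:(z,1,0,0)\in C\},\qquad G_N=\sup_{w\in\mathcal W}\ \inf\ \Gamma^0 .$$
The last infimum is over valid chains of depth at most $N$. Their class $\mathcal K$ functions are arbitrary and may depend on $w$. Put $\lambda=2R/\pi$.

**Lemma 4.** If $\tau_j=\lambda/(j+1)$, then $|P_K(D)w(\theta)|\le A$ for all $w\in\mathcal W$, $K\ge0$ and $\theta\in\mathbb R$.

**Proof:** The function $W(\zeta)=w(\theta-\lambda\log(1-\zeta))=\sum_jW_j\zeta^j$ is holomorphic and bounded by $A$ in the unit disc, because $|\arg(1-\zeta)|<\pi/2$ there. We claim that
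$$P_K(D)w(\theta)=\sum_{j=0}^K\Big(1-\frac j{K+1}\Big)W_j .$$
Both sides are linear combinations of $w(\theta),\dots,w^{(K)}(\theta)$ with constant coefficients. It thus suffices to check the identity for $w(t)=e^{st}$ at $\theta=0$.

The right side is the coefficient of $\zeta^K$ in $W(\zeta)(1-\zeta)^{-2}$, divided by $K+1$. For the exponential, this function is $(1-\zeta)^{-2-\lambda s}$, and we obtain
$$\frac{1}{(K+1)!}\prod_{j=1}^K(j+1+\lambda s)=P_K(s).$$
This proves the claim. Its right side is a Fejér mean of $W$. The Fejér kernel is nonnegative with mean one [15], so this mean is bounded by $A$. $\blacksquare$

**Theorem 3.** For every $N\ge1$,
$$\frac{A}{1-A}\big(1-\lambda\log(2eN)\big)_+^2\ \le\ G_N-1\ \le\ \frac A{1-A}\Big(1-\lambda\log\frac{N+1}2\Big)_+^2+\lambda^2. \tag{19}$$
The lower bound is witnessed by $w(\theta)=-A\tanh^N(\theta/(2\lambda))$. It also holds if the sign before the absolute value in (3) is reversed.

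**Proof:** *Lower bound.* The stated $w$ lies in $\mathcal W$, since $|\tanh\zeta|<1$ for $|\operatorname{Im}\zeta|<\pi/4$. Take a valid chain of depth $n\le N$, and put
$$\Delta_k(z,v,\theta)=b_k(z,v,\theta,1)-b_k(z,v,\theta,0).$$
We show by induction that $\Delta_k=o(|\theta|^{n-k})$ as $\theta\to0$, for each $(z,v)$. We have $\Delta_0=0$.

Suppose that the claim holds for $k-1$, and put $p=n-k+1$. Since $\Delta_{k-1}$ is $C^p$, all its partial derivatives of order at most $p$ vanish on the plane $\theta=0$. Its first partial derivatives are therefore $o(|\theta|^{p-1})$. Now
$$b_k=(-v\,\partial_z-qw\,\partial_v+\partial_\theta)\,b_{k-1}\pm|\partial_vb_{k-1}|+\alpha_k(b_{k-1}).$$
Here $w=O(|\theta|^N)$, the absolute value is Lipschitz, and $\alpha_k$ is $C^1$ for $k<n$ and continuous for $k=n$. This proves the claim for $k$.

In particular, every $\Delta_k$ vanishes at $\theta=0$. So if $(z,1,0,0)\in C$, then $(z,1,0,1)\in C$, and by validity some control keeps the gap nonnegative from the latter state.

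For $\theta\ge0$, Bernoulli's inequality gives $\tanh^N(\theta/(2\lambda))\ge(1-2Ne^{-\theta/\lambda})_+$. Integrating, we obtain
$$\int_0^tw\le-A(t-s)_+,\qquad s:=\lambda\log(2eN).$$
Under every admissible control from $(z,1,0,1)$, therefore,
$$\dot z(t)\le-1+t-A(t-s)_+ .$$
Integrating up to the zero of the right side shows that the gap decreases by at least $\frac12+\frac{A}{2(1-A)}(1-s)_+^2$. The initial gap must be at least this large, which is the lower bound.

*Upper bound.* Let $w\in\mathcal W$ and $K=N-1$. Use linear levels with $\tau_j=\lambda/(j+1)$ for $j\le K$. As in Lem. 1, $L_gb_k=-S_k$, and $b_k=P_k(D)z$ along full braking. Since $\ddot z=1+qw$, Lem. 4 gives $\ddot b_K\ge1-A$.

The last level uses a smoothed form of the familiar braking-distance condition (compare [1], [5]). For $\xi>0$, let
$$\alpha(s)=\sqrt{2(1-A)s+\xi^2}-\xi\qquad(s\ge0), \tag{20}$$
extended to a smooth class $\mathcal K$ function. Then $\alpha'\alpha\le1-A$ on $\mathbb R$. Under full braking, $b_N=\dot b_K+\alpha(b_K)$ satisfies
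$$\dot b_N=\ddot b_K+\alpha'(b_K)\big(b_N-\alpha(b_K)\big)\ge\alpha'(b_K)\,b_N .$$
So $b_N$ stays nonnegative, and by comparison so do $b_K,\dots,b_0$. Also $Lb_N\ge0$ on $C$. The chain is therefore closed.

At $q=0$ and $v=1$, we have $2b_k=2z-1+(1-S_k)^2-Q_k$ for $k\le K$, and $b_N=S_K-1+\alpha(b_K)$. Put $d=(1-S_K)_+$. All levels are nonnegative once
$$2z\ge1+Q_K+\frac{Ad^2+2\xi}{1-A}.$$
Finally, $S_K\ge\lambda\log\frac{N+1}2$ and $Q_K\le\lambda^2(\pi^2/6-1)<\lambda^2$. A small enough $\xi$ gives the upper bound. $\blacksquare$

**Remark 4.** The lower bound uses only that $C$ does not distinguish $q=0$ from $q=1$ at $\theta=0$. It therefore applies to every safe, controlled invariant set defined through $z$, $v$, the current lead acceleration and its first $N-1$ derivatives. This includes chains in which terms are replaced by constant bounds. It does not apply to backup CBFs [9], [10].

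**Remark 5.** The witness in Thm. 3 depends on $N$. Without analyticity, one function serves for all depths. Take a smooth $w$ with $-A\le w\le0$ that equals $0$ for $\theta\le0$ and $-A$ for $\theta\ge\delta$, where $0<\delta<1$. The same proof gives $\Gamma^0\ge1+A(1-\delta)^2/(1-A)$ for every valid chain. As $\delta\to0$, this bound tends to $1/(1-A)$, which (20) approaches at depth one.

## V. CASE STUDIES

We evaluate the bounds for the parameters of [4], with the resistance force omitted. The numbers come from the formulas above, and no simulation is involved. The maximum deceleration is $3.924\ \mathrm{m/s^2}$, and the desired speed exceeds the lead speed by $10.11$ m/s. The braking time is $T\approx2.58$ s, and the braking distance is about $13.0$ m.

With a constant lead speed, (10) shows that the best design of the form used in [4] has $p_1=p_2=2/T\approx0.78\ \mathrm{s^{-1}}$. It requires $19.5$ m beyond the minimum gap. A linear chain of depth $10$ requires $14.3$ m, which is price $1.1$.

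Next, add the pulse of Thm. 1 with $m=2$. As $\Omega\to\infty$, the changes in the lead's position, speed, acceleration and jerk all vanish, and the physically necessary gap tends to $13.0$ m. The best gap certified by linear chains of any depth tends to $19.5$ m.

Finally, allow arbitrary class $\mathcal K$ functions in (18), with $A=1/3$, which is about $1.3\ \mathrm{m/s^2}$. In physical units, $\lambda=2R/(\pi T)$. By (19), a worst-case price of at most $1+\epsilon$ requires
$$N\ge\frac1{2e}\exp\Big(\frac{\pi T}{2R}\big(1-\sqrt{2\epsilon}\big)\Big).$$
For $R=T/10\approx0.26$ s, price $1.1$ takes more than $1000$ levels. For $R=T/20\approx0.13$ s, it takes more than six million.

## VI. CONCLUSION & FUTURE WORK

We have given sharp bounds on what recursive feasibility constraints achieve for resistance-free ACC. With linear class $\mathcal K$ functions, the single added constraint of [4] can be asymptotically optimal among all depths, even when the lead's motion tends to uniform motion in $C^3$. For the periodic family of Thm. 2, a logarithmic integral determines the depth needed to go below the price $3/2$. With arbitrary class $\mathcal K$ functions, the worst-case depth over lead accelerations bounded in a strip is exponential in the ratio of the braking time to the width of the strip.

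Two questions remain open. We do not know whether arbitrary class $\mathcal K$ functions need unbounded depth to approximate the largest safe controlled invariant set of one fixed linear system. We also do not know the corresponding trade-offs when the control is held constant between sampling times.
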